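# The horizon of intermittent estimation for stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider universal estimators which observe $X_0,\dots,X_n$ from a stationary process on a finite alphabet and forecast only at stopping times. Let $H$ be nondecreasing. We prove that the conditional law of the next $H(n)$ outputs can be estimated in total variation, almost surely and for all such processes, if and only if $\sum_j 1/H(n_j)=\infty$, where $n_0=1$ and $n_{j+1}=2^{n_j}$. Thus the horizon $\lceil(1+\log^* n)^\alpha\rceil$ is attainable exactly when $\alpha\le1$. A single output at this distance can be forecast exactly when $\alpha\le 2$. Any prescribed finite part of the unobserved past may be added to the conditioning, which only changes the sequence $n_j$. No scheme works for the whole unobserved past.

*Key words and phrases.* Nonparametric estimation, stationary processes, stopping times.

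## 1. Introduction

Cover (1976) asked whether $P(X_{n+1}=1|X_0,\dots,X_n)$ can be estimated from $X_0,\dots,X_n$, with an error tending to zero almost surely, for every stationary and ergodic binary process. Bailey (1976) and Ryabko (1988) showed that it cannot. The backward version of the question has a positive answer, due to Ornstein (1978).

Morvai (2003) found that forward estimation becomes possible if the forecaster may choose when to speak. This is called intermittent estimation. His stopping times are successive recurrence times, and for ergodic processes of positive entropy they grow like a tower of exponentials. Faster schemes exist under continuity assumptions (Morvai and Weiss, 2003). On the other hand, a universal scheme cannot eventually speak at all times on all Markov chains (Morvai and Weiss, 2005).

Morvai and Weiss (2021) proved consistency, integrability and, under a rate condition, asymptotic normality along the recurrence times. Their formula (2.7) also shows that the estimator tracks the *Cesàro averages* of the conditional expectations given the infinite past, although the values before time zero are never seen.

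In these results the object being forecast stays the same as the data accumulate. It is the next output, or a fixed functional of the future such as the residual waiting time (Morvai and Weiss, 2014). One expects a longer record to allow a longer forecast, and this leads to three problems. In each of them the scheme may choose its stopping times, and it must be pointwise consistent for all stationary processes.

**Problem 1** *For which functions $H$ can one estimate, on stopping at time $n$, the joint conditional law of the next $H(n)$ outputs?*

**Problem 2** *How far ahead can one forecast a single output?*

**Problem 3** *How much of the unobserved past can be included in the conditioning, without Cesàro averaging?*

We treat finite alphabets. Problems 1 and 3 are answered by a necessary and sufficient series test, together with an impossibility theorem for the infinite past. Problem 2 has a different series test, which we prove for distances that are regular functions of $\log^* n$. The critical order is $\log^* n$ for the joint law and $(\log^* n)^2$ for a single output.

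Several tools are borrowed. Telescoping entropy over widely separated scales is familiar from the regularity lemma, cf. Tao (2006). Drucker (2013) and Qiao and Valiant (2019) use a choice among many scales to predict averages over a future window. We turn a universal code into an estimator by averaging, as in Morvai et al. (1997), and we use the markers of Krieger (1982). The change of origin in (3.3) plays the part of Lemma 4.1 in Morvai and Weiss (2021). The counterexamples for Problems 1 and 2 are built on Toeplitz sequences (Jacobs and Keane, 1969).

Section 2 states the results and Section 3 proves them. The auxiliary lemmas are collected in the Appendix.

## 2. Results

Let $\mathcal X\supseteq\{0,1\}$ be a finite alphabet. Processes are two-sided, and $X_m^n=(X_m,\dots,X_n)$. We write $\|p-q\|=\max_A|p(A)-q(A)|$ for the total variation distance.

**Definition 2.1.** A *scheme* decides from $X_0^n$ whether to stop at time $n\ge1$. If it stops, it issues a probability distribution $\hat\pi_n$ which depends only on $X_0^n$. It is required to stop infinitely often, almost surely, for every stationary and ergodic process, and hence for every stationary process. Its stopping times are denoted by $\lambda_1<\lambda_2<\cdots$.

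Fix a nondecreasing function $B$ with nonnegative integer values. At time $n$ we condition on $X_{-B(n)}^n$, so $B(n)$ counts the unobserved values in the conditioning. Put
$$n_0=1,\qquad n_{j+1}=2^{\,n_j+B(n_j)}.$$
The *level* $\nu(n)$ of a time $n$ is the index $j$ with $n_j\le n<n_{j+1}$. The usual setting is $B=0$. Then $\nu(n)=\log^*n$, the number of applications of $\log_2$ needed to bring $n$ below $2$.

The first theorem is on the joint law.

**Theorem 2.2.** *Let $H$ be a nondecreasing function with positive integer values, and let*
$$\pi_n=P\big(X_{n+1}^{n+H(n)}\in\cdot\,\big|\,X_{-B(n)}^n\big).$$

*(i) If $\sum_j1/H(n_j)=\infty$, then there are a scheme and a constant $C$ such that for every stationary process*
$$E\sum_{k=1}^\infty\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|^2\le C. \tag{2.1}$$
*In particular, the error tends to zero almost surely.*

*(ii) If $\sum_j1/H(n_j)<\infty$, then for every scheme there is a stationary and ergodic binary process with*
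$$\limsup_{k\to\infty}\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|=1\quad\text{almost surely.}$$

The second theorem is on one distant output. Here the test involves the increments of the distance.

**Theorem 2.3.** *Let $d(j)$ be a nondecreasing sequence of positive integers, and let*
$$\pi_n=P\big(X_{n+d(\nu(n))}\in\cdot\,\big|\,X_{-B(n)}^n\big).$$
*Let $\Delta_j$ be positive and nondecreasing.*

*(i) If $d(j)-d(j-1)\le\Delta_j$ for all $j\ge 1$ and $\sum_j1/\Delta_j=\infty$, then there are a scheme and a constant $C$ such that (2.1) holds for every stationary process.*

*(ii) Suppose that $d(j)-d(j-1)\ge\Delta_j$ and $2d(j+1)\le n_j$ for all large $j$, and that $\sum_j1/\Delta_j<\infty$. Then for every scheme there is a stationary and ergodic binary process for which $\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|$ does not tend to zero, even in probability.*

**Corollary 2.4.** *Let $B=0$, $\alpha\ge0$ and $H(n)=\lceil(1+\log^*n)^\alpha\rceil$. A scheme which is pointwise consistent for all stationary processes exists*

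- *for the conditional law of $X_{n+1}^{n+H(n)}$ if and only if $\alpha\le1$;*
- *for the conditional law of $X_{n+H(n)}$ if and only if $\alpha\le2$.*

For the second assertion, take $\Delta_j=2j+2$ if $\alpha\le2$ and $\Delta_j=j^{\alpha-1}$ if $\alpha>2$.

By Theorem 2.2 with $H=1$, the next output can be forecast however fast $B$ grows. The third theorem shows that $B$ cannot be infinite. In particular, no change of estimator or stopping times removes the averaging from (2.7) of Morvai and Weiss (2021).

**Theorem 2.5.** *Let $\pi_n=P(X_{n+1}\in\cdot\,|X_{-\infty}^n)$. For every scheme there is a stationary and ergodic binary process with*
$$\limsup_{k\to\infty}\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|\ge1/2\quad\text{almost surely.}$$

*Remark 2.6.* Here is the idea behind the two series. At each level a process can follow a rule which the data are long enough to evaluate but too short to learn. All these rules share a budget of $\log|\mathcal X|$ units of entropy per output. To spoil every block of length $H$, a rule has to act once in every $H$ steps, at a cost of order $1/H$.

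To spoil a single output at distance $d(j)$, the rule of level $j$ must influence it, and the rules of higher levels must not wash this influence out. In our construction each rule therefore announces its effects in advance. It keeps only a window of length at most $d(j)-d(j-1)$ in which to surprise the forecaster.

*Remark 2.7.* If $H$ is unbounded, the times in Theorem 2.2(i) cannot be deterministic. To see this, run the proof of part (ii) with a sparse set of indices $i$ such that $[m_i,m_{i+1})$ contains a forecast time and $\sum 1/H(m_i)<\infty$.

*Remark 2.8.* The positive results use the finiteness of the alphabet. Theorem 2.3 concerns distances which are constant on each level and meet its stated conditions. We make no claim about other distances, since a more distant output need not be harder to forecast.

## 3. Proofs

Logarithms are natural unless indicated otherwise, $\mathrm{KL}$ is the Kullback–Leibler divergence, and $T$ is the left shift. For an event $F$ determined by $Z$, put
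$$\mathrm{Ent}_F(Y|Z)=E\big(-I_F\log P(Y|Z)\big).$$
This is $P(F)$ times the conditional entropy under $P(\cdot|F)$. So it obeys the chain rule and decreases when $Z$ is enlarged. Let $h_k$ be the conditional entropy of $X_0$ given $X_{-k}^{-1}$.

### 3.1. A common construction

Both positive results will follow from one proposition. Consider a family of disjoint finite intervals $G$ of levels, called *groups*, with integers $1\le M_G\le D_G$. Assume that $\max G\le2\min G$, that $D_G\le(\min G)^4$, and that
$$\sum_G\frac{|G|}{M_G}=\infty,\qquad\sum_{G:\,D_G>M_G}\frac1{M_G}<\infty. \tag{3.1}$$
For $j\in G$ let
$$Y_j(t)=\big(X_{t+1}^{t+M_G},X_{t+D_G}\big),\qquad p_j(t)=P\big(Y_j(t)\in\cdot\,\big|X_{t-n_{j+2}}^t\big).$$

**Proposition 3.1.** *After deleting finitely many groups, one can define for every $G$ and $j\in G$*

- *a stopping time $\tau_j\in[n_j,n_j+M_G)$,*
- *an event $E_j$ decided by $X_0^{\tau_j}$,*
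- *a strictly positive distribution $q_j(t)$ computed from $X_{t-n_j}^t$,*

*with the following property. For every stationary process, infinitely many $E_j$ occur almost surely, and*
$$\sum_jE\Big(I_{E_j}\,\mathrm{KL}\big(p_j(\tau_j)\,\|\,q_j(\tau_j)\big)\Big)\le C, \tag{3.2}$$
*where $C$ does not depend on the process.*

*Proof.* For each group apply Lemma 4.1 with $M=M_G$, $D=D_G$ and $N=4^{\max G}$. This gives sets of times $V,W$, which are shared by all levels of the group. Membership of $t$ is decided by $X_{t-w}^t$, where $w\le\exp(O(j^4))$ for $j\in G$. Since $n_j$ grows at least like a tower, after deleting finitely many groups we have
$$w+M\le n_{j-2},\qquad n_j+2M<n_{j+1}.$$

*Step 1. The stopping rule.* By (3.1), we can split the levels in use into consecutive finite *rounds* so that the sum of $1/M_G$ over the levels of the $i$-th round is at least $i$.

Imagine one observer starting at each $s\in\mathbb Z$. For $j\in G$ put
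$$\tau_j(s)=\min\{t\ge s+n_j:\ t\in V\cup W\}.$$
Then $\tau_j(s)<s+n_j+M$ by Lemma 4.1(a). We make two recursive definitions.

- Observer $s$ is *waiting* at level $j$ if it was not served at an earlier level of the same round.
- Observer $s$ is *served* at level $j$ if it is waiting and no $s'$ with $s<s'\le\tau_j(s)-n_j$ is waiting.

All these $s'$ satisfy $\tau_j(s')=\tau_j(s)$. Thus, among the waiting observers who share a value of $\tau_j$, exactly the one who started last is served.

Whether $s$ is served at level $j$ is decided by $X_s^{\tau_j(s)}$. Indeed, by induction, whether $s'$ is waiting is decided by $X_{s'}^{s'+2n_{j-1}}$. For $s\le s'\le\tau_j(s)-n_j$ this lies within $X_s^{\tau_j(s)}$, since $2n_{j-1}\le n_j$.

Let $\tau_j=\tau_j(0)$, and let $E_j$ be the event that $0$ is served at level $j$. If $0$ is waiting, then one of $0,\dots,M-1$ is served. By stationarity,
$$P(E_j)\ge \frac1M\,P(0\text{ is waiting at level }j).$$
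So the probability that $0$ is never served in round $i$ is at most $\prod(1-1/M_G)\le e^{-i}$, where the product is over the levels of that round. By the Borel–Cantelli lemma, infinitely many $E_j$ occur.

*Step 2. A change of origin.* Fix $j\in G$ and write $k=n_{j-2}$, $L=n_{j+2}$ and $Y=Y_j(0)$. Let $q_j(0)$ be the estimator of Lemma 4.2 with $n=n_j$, and let $q_j(t)=q_j(0)\circ T^t$. Put $K_j=\mathrm{KL}(p_j(0)\|q_j(0))$.

Each time serves at most one observer at level $j$. Hence stationarity gives
$$E\big(I_{E_j}K_j\circ T^{\tau_j}\big)=E\Big(K_j\sum_sI_{\{s\text{ is served at level }j,\ \tau_j(s)=0\}}\Big)\le E\big(K_jI_{\{0\in V\cup W\}}\big). \tag{3.3}$$
From now on $V$ and $W$ also denote the events $\{0\in V\}$ and $\{0\in W\}$. By Lemma 4.2, the right side of (3.3) is at most
$$\eta_j+\mathrm{Ent}_W(Y|X_{-k}^0)+\big[\mathrm{Ent}_V(Y|X_{-k}^0)-\mathrm{Ent}_V(Y|X_{-L}^0)\big], \tag{3.4}$$
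where $\eta_j$ is the error term of that lemma.

The $\eta_j$ are summable, because $n_j\ge2^{2^k}$ and $M\le D\le j^4$. By Lemma 4.1(b), on $W$ the variable $Y$ equals a function of $X_{-k}^0$ outside an event of probability at most $4^{-j}$. Fano's inequality then bounds the second term of (3.4) by $O(j^44^{-j})$, which is summable too.

*Step 3. Telescoping.* By the chain rule, the bracket in (3.4) equals $\Gamma_j+\Gamma_j'$, where
$$\Gamma_j=\sum_{i=1}^M\big[\mathrm{Ent}_V(X_i|X_{-k}^{i-1})-\mathrm{Ent}_V(X_i|X_{-L}^{i-1})\big],$$
$$\Gamma_j'=\mathrm{Ent}_V(X_D|X_{-k}^M)-\mathrm{Ent}_V(X_D|X_{-L}^M).$$

Let $L'=n_{j+3}$, so that $L'\ge L+M$, and let
$$\kappa=\mathrm{KL}\big(P(X_0\in\cdot|X_{-L'}^{-1})\,\|\,P(X_0\in\cdot|X_{-k}^{-1})\big)\ge0 .$$
For $1\le i\le M$ the event $V$ is determined by $X_{i-k}^{i-1}$. So the $i$-th term of $\Gamma_j$ is at most
$$\mathrm{Ent}_V(X_i|X_{i-k}^{i-1})-\mathrm{Ent}_V(X_i|X_{i-L'}^{i-1})=E\big(\kappa I_{\{-i\in V\}}\big).$$
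At most two of $-1,\dots,-M$ belong to $V$. Therefore
$$\Gamma_j\le2E\kappa=2\big(h_{n_{j-2}}-h_{n_{j+3}}\big),\qquad\text{and so}\qquad\sum_j\Gamma_j\le10\log|\mathcal X|.$$

If $D=M$ then $\Gamma_j'=0$. Otherwise we use that $V$, $M$ and $D$ are fixed within the group. For $r\ge w$ the function $r\mapsto\mathrm{Ent}_V(X_D|X_{-r}^M)$ is nonincreasing, with values in $[0,P(V)\log|\mathcal X|]$. Also $P(V)\le2/M$. Hence
$$\sum_{j\in G}\Gamma_j'\le4P(V)\log|\mathcal X|\le\frac{8\log|\mathcal X|}{M_G}.$$
This is summable over the groups with $D_G>M_G$, by (3.1). None of the bounds depends on the process, and (3.2) follows. ∎

### 3.2. Proof of Theorem 2.2

*Part (i).* Take as groups the single levels $j\ge1$ with $H(n_{j+1})\le j^2$, and put $M=D=H(n_{j+1})$. The omitted levels contribute a finite amount to $\sum1/H(n_{j+1})$, so (3.1) holds.

Stop at $\tau_j$ whenever $E_j$ occurs. Since $H(\tau_j)\le M$, we may issue the marginal of $q_j(\tau_j)$ on its first $H(\tau_j)$ coordinates.

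Fix a possible value $t$ of $\tau_j$. The event $E_j\cap\{\tau_j=t\}$ and the forecast are determined by $X_0^t$. Moreover $t+B(t)\le n_{j+2}$, so $X_{-B(t)}^t$ is part of $X_{t-n_{j+2}}^t$. Divergence decreases under taking marginals and is convex. Thus the expectation of $\mathrm{KL}(\pi_t\|\hat\pi_t)$ on this event is at most that of $\mathrm{KL}(p_j(t)\|q_j(t))$. Now (3.2) and Pinsker's inequality give (2.1).

*Part (ii).* We use the coded process, the block length $c$ and the numbers $m_i,Q_i$ defined before Lemma 4.4.

Put $H_i=\min(H(m_i),i^2)$. Then $\sum1/H_i<\infty$, so there are positive integers $b_i\to\infty$ with $\sum b_i/H_i<\infty$. For large $i$ let $P_i$ be the largest power of two with $c(b_iP_i+1)\le H_i$. Then $\sum1/P_i<\infty$. Keeping only large $i$, Lemma 4.3(a) gives disjoint residue classes $r_i\bmod P_i$.

Choose tables $f_i:\mathbb Z/Q_i\to\{0,1\}$ with independent fair entries. Let all signs be $+1$, and define the messages by
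$$A_t=f_i(\theta+t)\quad\text{if }\theta+t\equiv r_i\pmod{P_i}.$$
Put $A_t=0$ if there is no such $i$. Addition of one is ergodic on the 2-adic integers. So for each fixed choice of tables the coded process is stationary and ergodic.

Let $m_i\le n<m_{i+1}$, and let $t$ be the block containing $n$. Blocks $t+1,\dots,t+b_iP_i$ lie within the forecast window. Exactly $b_i$ of them carry an entry of $f_i$. Let $F_n$ be the set of words of length $H(n)$ in which these $b_i$ messages decode to their true values.

By Lemma 4.4, the tables and $X_{-B(n)}^n$ determine $F_n$. Hence $\pi_n(F_n)=1$.

Now average over the tables as well. Since $t+b_iP_i<Q_i$, these $b_i$ entries are distinct, and none of them is used in blocks $0,\dots,t$. Given $(\theta,\xi,X_0^n)$ they are therefore independent fair bits. Different values of them give disjoint sets $F_n$, so
$$E\big(\hat\pi_n(F_n)\,\big|\,\theta,\xi,X_0^n\big)\le2^{-b_i}.$$
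We have $1-\|\hat\pi_n-\pi_n\|\le\hat\pi_n(F_n)$. Sum over the events $\{\lambda_k=n\}$ and use $\lambda_k\ge k$ to get
$$E\big(1-\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|\big)\to0 .$$
By Fatou's lemma and Fubini's theorem, almost every choice of tables gives a process as claimed. ∎

### 3.3. Proof of Theorem 2.3

*Part (i).* Put
$$a_r=\max\big(\lceil\Delta_{2^{r+1}}\rceil,2^{r+1}\big),\qquad b_r=2^r/a_r\le1/2.$$
By Cauchy condensation, $\sum b_r=\infty$. Keep only those $r$ with $b_r\ge2^{-r}$. The remaining series still diverges. Let $s_r$ be its partial sums. The Abel–Dini theorem gives
$$\sum b_r/s_r=\infty,\qquad\sum b_r/s_r^2<\infty.$$

For each large remaining $r$, let $K_r$ be the power of two in $[s_r,2s_r)$. Cut the levels $[2^r,2^{r+1})$ into groups of $K_r$ consecutive levels, and put
$$M_G=K_ra_r,\qquad D_G=M_G+d(\min G).$$
Since $a_r\le4^r$, we have $D_G\le3\cdot8^r+d(0)\le(\min G)^4$ for large $r$. The two series in (3.1) are $\sum b_r/K_r$ and $\sum b_r/K_r^2$. So Proposition 3.1 applies.

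For $j\in G$ put $e_j=D_G-d(j)$. The bound on the increments of $d$ gives $0\le e_j\le M_G$. When $E_j$ occurs, wait $e_j$ more steps and stop at $n=\tau_j+e_j$. This time is still in level $j$, and
$$n+d(j)=\tau_j+D_G.$$
Issue the law under $q_j(\tau_j)$ of the last coordinate, conditioned on the $e_j$ coordinates just observed.

Work on the event $E_j\cap\{\tau_j=t\}$. By the chain rule for divergence,
$$E\Big(\mathrm{KL}\big(P(X_{t+D_G}\in\cdot\,|X_{t-n_{j+2}}^n)\,\|\,\hat\pi_n\big)\,\Big|\,X_{t-n_{j+2}}^t\Big)\le\mathrm{KL}\big(p_j(t)\|q_j(t)\big).$$
Since $t+B(n)\le n_{j+2}$, convexity lets us pass to the conditioning on $X_{-B(n)}^n$, as in Section 3.2. Then (3.2) and Pinsker's inequality give (2.1).

*Part (ii).* We again use the coded process of the Appendix, now with changing signs.

*Step 1. Construction.* Let $P_j$ be the largest power of two not exceeding $\Delta_j/(4c)$. The $P_j$ are nondecreasing and $\sum1/P_j<\infty$. We use only levels $j\ge j_0$, with $j_0$ large, and choose disjoint classes $r_j\bmod P_j$ by Lemma 4.3(a).

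Put $\ell_j=\lfloor d(j)/c\rfloor$, so that $\ell_j-\ell_{j-1}\ge4P_j$. Choose $\delta_j$ with
$$\delta_j\equiv-r_j\pmod{P_j},\qquad\ell_j-2P_j<\delta_j\le\ell_j-P_j .$$
Then $\delta_j$ is increasing and $\delta_{j+1}\ge\ell_j+2$.

Choose tables $f_i:\mathbb Z/Q_i\to\{-1,1\}$ with independent entries. The entries have mean $0$ for even $i$ and mean $1/2$ for odd $i$. For a 2-adic integer $z\ne0$ put
$$\varphi_j(z)=\begin{cases}f_{2j}(z)f_{2j+1}(z)&\text{if }P_j\mid z,\\1&\text{otherwise,}\end{cases}\qquad\qquad\Phi_j(z)=\prod_{l\ge j}\varphi_l(z).$$
Only finitely many factors differ from one, and $\Phi_j(z)=1$ unless $P_j\mid z$.

Let $S_0$ be an independent fair sign. Define the signs and the messages, for $t\in\mathbb Z$, by
$$S_t=S_{t-1}\Phi_{j_0}(\theta+t),\qquad A_t=\Phi_j(\theta+t+\delta_j)\quad\text{if }\theta+t\equiv r_j\pmod{P_j}.$$
Put $A_t=1$ if there is no such $j$, and record these $\pm1$ messages as bits. Thus the combined sign change due to levels $j$ and higher is announced $\delta_j$ blocks in advance. For fixed tables the sequence $(\theta+t,S_t,A_t)$ is stationary, and so is the coded process.

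*Step 2. A test variable.* Fix $n$ in level $j$. Let $t$ and $t'$ be the blocks containing $n$ and $n+d(j)$, so that $t'-t\in\{\ell_j,\ell_j+1\}$. Call $u$ *active* if $P_j\mid\theta+u$. There is at least one active $u$ in $(t+\delta_j,t']$, and there are at most three in $[t+\delta_j,t']$.

Let $\chi_n=(-1)^{X_{n+d(j)}}$ and $\hat\chi_n=1-2\hat\pi_n(1)$, with $\hat\chi_n=0$ if the scheme does not stop at $n$. Let $\varepsilon=-1$ if $n+d(j)$ is the position of one of the three ones of the header, and $\varepsilon=1$ otherwise. Before the sign is applied, each symbol outside the header is zero with probability at least $2/3$, whatever bits are being coded. So
$$E\big(\varepsilon S_{t'}\chi_n\,\big|\,\text{everything except the noise of block }t'\big)\ge1/3. \tag{3.5}$$

We claim that there is a function $\zeta_n$ of the tables and of $X_{-B(n)}^n$, with $|\zeta_n|\le1$, such that
$$E\big((\chi_n-\hat\chi_n)\zeta_n\,\big|\,\theta,\xi,X_0^n\big)\ge1/24. \tag{3.6}$$
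Here the expectation includes the average over the tables.

Consider the identity
$$S_{t'}=S_{t-1}\prod_{u=t}^{t'}\Phi_{j_0}(\theta+u).$$
By Lemma 4.4, the tables and $X_{-B(n)}^n$ determine $\varepsilon$, $S_{t-1}$ and $\theta\bmod Q_{2j}$. They therefore determine all factors coming from the tables $f_i$ with $i\le2j$.

They also determine $\Phi_{j+1}(\theta+u)$ for $t\le u\le t'$. Indeed, $P_{j+1}$ divides $Q_{2j}$, so we know whether $P_{j+1}\mid\theta+u$. If it does, the value is the message of block $u-\delta_{j+1}$. This index lies in $[1,t-1]$, because $\delta_{j+1}\ge\ell_j+2$ and $2d(j+1)\le n_j$. Only the factors from $f_{2j+1}$ remain.

Observe also that for $v\ge0$, blocks $0,\dots,v$ use the two tables of level $j$ only through $\varphi_j(\theta+u)$ with $1\le u\le v+\delta_j$. Finally, if $m_i\le n<m_{i+1}$, then $t'+\delta_j<Q_i$.

*Case 1: $m_{2j+1}\le n<m_{2j+2}$.* Lemma 4.4 now gives $\theta\bmod Q_{2j+1}$, so $S_{t'}$ is determined. Put
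$$\zeta_n=\varepsilon S_{t'}I_{\{\varepsilon S_{t'}\hat\chi_n\le0\}}.$$
Take an active $u\in(t+\delta_j,t']$. The entry $f_{2j+1}(\theta+u)$ is not used in blocks $0,\dots,t$, and it enters $S_{t'}/S_0$ exactly once. So, given $(\theta,\xi,X_0^n)$, each value of $S_{t'}$ has probability at least $1/4$. Since $\hat\chi_n\zeta_n\le0$, (3.5) shows that the left side of (3.6) is at least $1/12$.

*Case 2: $m_{2j}\le n<m_{2j+1}$.* For active $u\in[t,t+\delta_j)$, the value $\Phi_j(\theta+u)$ is the message of the completely observed block $u-\delta_j$. Let $\gamma$ be the product of $f_{2j+1}(\theta+u)$ over the active $u\in[t+\delta_j,t']$. Multiplication by $\gamma$ cancels all the undetermined factors of $S_{t'}$, so we may put
$$\zeta_n=\varepsilon S_{t'}\gamma .$$

Given $\theta$ and the table $f_{2j+1}$, the values $\varphi_j(\theta+u)$ at active $u\in[1,t'+\delta_j]$ are independent fair signs, because they contain distinct entries of $f_{2j}$. This has two consequences. First, given $(\theta,\xi)$, the variable $\gamma$ is independent of blocks $0,\dots,t'$. Second, $S_{t'}$ is a fair sign given $(\theta,\xi,X_0^n)$.

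The conditional mean of $\gamma$ is at least $1/8$. Hence the term with $\hat\chi_n$ in (3.6) vanishes, and by (3.5) the other term is at least $1/24$. This proves the claim.

*Step 3. Conclusion.* Let $Z_k=(\chi_{\lambda_k}-\hat\chi_{\lambda_k})\zeta_{\lambda_k}$. Summing (3.6) over the events $\{\lambda_k=n\}$ gives $EZ_k\ge1/24$ for all large $k$.

Suppose that the error of the scheme tends to zero in probability for every ergodic binary law $\mu$. Fix the tables. Then $\zeta_n$ is a function of $X_{-B(n)}^n$, which we set to zero on words that cannot occur. With $\pi_n$ computed under $\mu$,
$$|E_\mu Z_k|\le2E_\mu\|\hat\pi_{\lambda_k}-\pi_{\lambda_k}\|\to0 .$$
Integrate over the ergodic components of the coded process, and then over the tables. Bounded convergence gives $EZ_k\to0$, a contradiction. ∎

### 3.4. Proof of Theorem 2.5

The stationary binary laws form a compact metrizable space in the weak topology. The laws carried by one periodic orbit are dense, and the ergodic laws form a $G_\delta$ set (Parthasarathy, 1961). Entropy is upper semicontinuous. So the ergodic laws of zero entropy form a dense $G_\delta$ set.

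At each stopping time, guess whichever of $0$ and $1$ has the larger forecast probability, choosing $0$ in a tie. Let $\mathcal U_N$ be the set of laws under which some guess after time $N$ is wrong with probability greater than $1-1/N$. This event is a union of cylinders, so $\mathcal U_N$ is open.

Take a periodic process and flip each symbol independently with probability $\epsilon\in(0,1/2)$. The resulting law is ergodic. Under it, each guess is wrong with conditional probability at least $\epsilon$, so almost surely infinitely many guesses are wrong. These laws are dense and belong to every $\mathcal U_N$.

By Baire's theorem, some ergodic law of zero entropy belongs to every $\mathcal U_N$. Under this law, almost surely infinitely many guesses are wrong. Zero entropy means that $\pi_n$ is the point mass at $X_{n+1}$. So each wrong guess gives an error of at least $1/2$. ∎

## 4. Appendix

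The first lemma is a quantitative form of the marker construction of Krieger (1982).

**Lemma 4.1.** *Let $1\le M\le D$ and $N\ge2$ be integers, and put $w=4ND|\mathcal X|^{2M+1}$. There are disjoint sets $V,W\subseteq\mathbb Z$, with the membership of $t$ given by a fixed function of $X_{t-w}^t$, such that:*

*(a) any $M$ consecutive integers include a point of $V\cup W$ and at most two points of $V$;*

*(b) for a fixed function $\psi$ and every stationary process,*
$$P\big(0\in W,\ X_1^D\ne\psi(X_{-2M}^0)\big)\le1/N.$$

*Proof.* Call $t$ *periodic* if the word $X_{t-2M}^t$ has a period at most $M$. Go through the words of length $2M+1$ with no such period in a fixed order. For each word, mark every $t$ at which it ends, unless a position at distance less than $M$ was marked for an earlier word.

Distinct marks are at least $M$ apart. Every nonperiodic position is at distance less than $M$ from a mark. Whether $t$ is marked is decided by $X_{t-R}^{t+R}$, where $R=(|\mathcal X|^{2M+1}+2)M$.

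Let $g(t)$ be the least $i\ge0$ such that $t-R-i$ is marked, with $g(t)=\infty$ if there is none. Put $\rho=2M+N(R+M+D)$ and
$$V=\{t:\ g(t)\le\rho,\ M\mid g(t)\},\qquad W=\{t:\ g(t)>\rho\}.$$
Membership of $t$ is decided by $X_{t-2R-\rho}^t$, and $2R+\rho\le w$. At each step $g$ either increases by one or is reset to zero, and resets are at least $M$ apart. This gives (a).

Suppose that $s$ and $s+1$ are periodic, with least periods $p$ and $p'$. Then
$$X_{s+1}=X_{s+1-p'}=X_{s+1-p'-p}=X_{s+1-p}.$$
Hence, if $0,\dots,D$ are all periodic, $X_1^D$ is a fixed function $\psi$ of $X_{-2M}^0$.

If $0\in W$, then all positions in $[-R-\rho+M,-R-M]$ are periodic. So on the event in (b), some $s\in(-R-M,D]$ is nonperiodic and is immediately preceded by $\rho-2M$ periodic positions. This can happen for at most one of any $\rho-2M$ consecutive values of $s$. By stationarity it has probability at most $1/(\rho-2M)$ for each $s$. Summing over the $R+M+D$ values of $s$ gives (b). ∎

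**Lemma 4.2.** *Let $1\le M\le D$ and $Y=(X_1^M,X_D)$, and suppose that $m=\lfloor(n-k)/D\rfloor\ge1$. There is a strictly positive distribution $q$ on $\mathcal X^{M+1}$, computed from $X_{-n}^0$, such that for every stationary process and every event $F$ determined by $X_{-k}^0$,*
$$E\big(-I_F\log q(Y)\big)\le\mathrm{Ent}_F(Y|X_{-k}^0)+|\mathcal X|^{k+M+2}\,\frac{\log(m+1)}m .$$

*Proof.* Let $J=|\mathcal X|^{M+1}$ and $(U_i,Y_i)=(X_{-k}^0,Y)\circ T^{-iD}$. For $0\le r<m$ put
$$q^{(r)}(y)=\frac{1+\#\{1\le i\le r:\ U_i=U_0,\ Y_i=y\}}{J+\#\{1\le i\le r:\ U_i=U_0\}},\qquad q=\frac1m\sum_{r=0}^{m-1}q^{(r)}.$$
These depend only on $X_{-n}^0$.

By convexity, the left side of the claim is at most $\frac1m\sum_rE(-I_F\log q^{(r)}(Y))$. By stationarity, this sum is the expected total logarithmic loss of Laplace's rule on $m$ consecutive pairs. Here the rule is run separately for each context $u\in\mathcal X^{k+1}$, and only the contexts in $F$ are counted.

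To a sequence of length $l$ with counts $(l_y)$, Laplace's rule assigns the probability
$$\binom{l+J-1}{J-1}^{-1}\frac{\prod_yl_y!}{l!}\ \ge\ (l+1)^{-J}\prod_yp(y)^{l_y},$$
where $p$ is any distribution. Take $p=P(Y\in\cdot|U_0=u)$. Take logarithms, sum over the contexts in $F$, and take expectations. ∎

Let $\mathbb Z_2$ denote the 2-adic integers, with digits $z=\sum_{i\ge0}z_i2^i$.

**Lemma 4.3.** *(a) If the $P_i$ are powers of two with $\sum1/P_i\le1$, then there are pairwise disjoint classes $r_i\bmod P_i$ in $\mathbb Z_2$.*

*(b) There is a measurable map $\mathrm{Cl}:\mathbb Z_2\to\{0,1\}^9$ such that the values $\mathrm{Cl}(z+u)$, for $2q^2$ given consecutive integers $u$, determine $z\bmod2^q$.*

*Proof.* Part (a) is the existence of a prefix code under Kraft's inequality, with the digits read from the least significant one.

For (b), let $p_i$ be the power of two in $[i^2,2i^2)$, for $i\ge8$. By (a), choose disjoint classes $s_i\bmod p_i$. The first eight bits of $\mathrm{Cl}(z)$ record $z\bmod2^8$. The ninth is $z_i$ if $z\equiv s_i\pmod{p_i}$, and zero if there is no such $i$.

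Suppose that $z\bmod2^i$ is known, where $8\le i<q$. Since $p_i\le2^i$ and $p_i<2q^2$, we can locate a given $u$ with $z+u\equiv s_i\pmod{p_i}$. Its ninth bit is digit $i$ of $z+u$. This determines $z+u$, and hence $z$, modulo $2^{i+1}$. ∎

**The coded process.** Let $\theta$ have Haar distribution on $\mathbb Z_2$. Suppose that each $t\in\mathbb Z$ has a one-bit *message* $A_t$ and a *sign* $S_t=\pm1$. *Block* $t$ is a binary word of length $c=59$, formed as follows.

1. Write the *header* $001010100$.
2. For each of the ten bits of $(\mathrm{Cl}(\theta+t),A_t)$, write a triple followed by $00$. The triple is $000$ for the bit zero. For the bit one it is chosen uniformly from $100$, $010$, $001$. These independent choices are the *noise*.
3. If $S_t=-1$, complement the whole word.

Concatenate the blocks so that block $0$ starts at time $-\xi$, where $\xi$ is independent and uniform on $\{0,\dots,c-1\}$. This defines $\{X_n\}$.

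If $(\theta+t,A_t,S_t)$ is stationary, then so is $\{X_n\}$. The same holds for ergodicity, which is preserved by adjoining independent identically distributed noise and by forming a tower of constant height.

Put $N_j=n_j+B(n_j)$ and
$$m_{2j}=n_j,\qquad m_{2j+1}=N_j^3.$$
The sequence $m_i$ is eventually increasing. Let $Q_i$ be the power of two in $[4m_{i+1},8m_{i+1})$.

**Lemma 4.4.** *For all large $i$ and all $n\ge m_i$, the word $X_{-B(n)}^n$ determines $\xi$, $\theta\bmod Q_i$, and the sign and message of every block which it contains completely.*

*Proof.* An alternating word of length seven occurs at exactly one place in each block, inside the header, and nowhere else. This locates the blocks. The first symbol of a block gives its sign, and then its ten bits can be read.

There are at least $(n+B(n))/c-2$ complete blocks. By Lemma 4.3(b), it suffices that this number be at least $2(\log_2Q_i)^2$. For $i=2j$ we have $n+B(n)\ge N_j$ and $\log_2Q_i=O(\log N_j)$. For $i=2j+1$ we have $n\ge N_j^3$ and $\log_2Q_i=N_j+2$. In both cases the requirement holds for large $j$. ∎
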